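# Consistency in risk-averse multistage stochastic programming: sharp conditions and risk-neutral formulations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which multi-period risk measures are consistent, in the sense that an optimal plan remains optimal when the problem is solved again, and which of these can be optimized as a risk-neutral problem with auxiliary variables. Homem-de-Mello and Pagnoncelli stated that expected conditional risk measures (ECRMs) are consistent on finite scenario trees. We show that this statement is false and prove its sharp form: an ECRM with law-invariant one-period components is consistent if and only if all components but the last are expectations. We also bound the loss of optimality, with best possible constants, for arbitrary distributions and bounded costs. We then consider all monotone, translation-invariant risk measures on finite trees that depend only on the nested distribution of the costs. Such a measure is consistent and has a distribution-independent risk-neutral formulation if and only if it is nested and its components are separated, in a precise sense, by entropic risk measures with nondecreasing parameters. In the positively homogeneous case, at most one stage can differ from both the expectation and the worst case. Without homogeneity every stage can be risk-averse, and we give an explicit convex formulation of this kind.

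**Keywords:** Stochastic programming; risk aversion; multistage; consistency; entropic risk measure

## 1 Introduction

Risk-neutral multistage stochastic programs (MSSPs) have two properties that one would like to keep when the expectation is replaced by a risk measure. The first is *consistency*: a decision maker who solves the problem again at a later stage has no reason to abandon the original plan. The second is algorithmic. Since the objective is an expectation, a policy can be evaluated by sampling paths, and methods such as that of Pereira and Pinto (1991) can be used. Nested risk measures keep the first property. The polyhedral risk measures of Eichhorn and Römisch (2005) keep the second, because they are optimal values of risk-neutral problems in auxiliary variables.

Homem-de-Mello and Pagnoncelli (2016), henceforth HP, proposed *expected conditional risk measures* (ECRMs) as a way to keep both. The class extends a measure of Pflug and Ruszczyński (2005). Theorem 5.1 of HP states that an ECRM with monotone, translation-invariant components is consistent when the data have finite support. HP also give a risk-neutral formulation for the case of the Conditional Value-at-Risk (CVaR). ECRMs have since been adopted as a time-consistent class, for instance by Yu and Ying (2023). Our references to HP follow the preprint of February 4, 2015.

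That theorem turns out to be false, already for a linear program with two scenarios. We replace it with the following results.

1. **The sharp form of the theorem.** An ECRM with law-invariant components $\rho_2,\dots,\rho_T$ is consistent if and only if $\rho_2=\dots=\rho_{T-1}=\mathbb E$ (Corollary 5.2). For every ECRM, with bounded costs and no assumption on the support, we bound the suboptimality of the inherited solution at each stage. For law-invariant components and stages before the last, the constants cannot be improved (Theorem 5.1).

2. **All measures with both properties.** Our main result, Theorem 6.2, concerns monotone, translation-invariant risk measures on finite trees that depend only on the nested distribution. Such a measure is consistent and has a risk-neutral formulation (Definition 6.1) if and only if it is a composition $\rho_2\circ\dots\circ\rho_T$ with
$$H_{\gamma_{t-1}}\big(\rho_t(X|\mathcal G)\big)\le\rho_t(X)\le\rho_t\big(H_{\gamma_t}(X|\mathcal G)\big)\quad\text{for all }t,\ X,\ \mathcal G,$$
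for some $0=\gamma_1\le\dots\le\gamma_T=\infty$. Here $H_\gamma$ is the entropic risk measure. We assume no convexity, strict monotonicity or continuity in the probabilities. The formulation we construct remains valid for arbitrary distributions with bounded costs.

The link between consistency and nested form is well established when consistency is an axiom on the comparison of cost streams; see Cheridito et al. (2006), Ruszczyński (2010) and Gérard et al. (2017). Beiglböck et al. (2026) characterize the relevant, Fatou, time-consistent measures that depend only on the adapted law. Cohen and Elliott (2009) derive the axiom from consistency of every optimal policy over all compact policy sets, and Shapiro and Ugurlu (2016) study the opposite direction. We need a variant of these results, Theorem 4.1, whose hypothesis involves only linear programs and only some optimal solution.

The work closest to our main result is that of Kovacevic and Pflug (2014). They ask when a composition is *information monotone*, a property that every risk-neutral formulation implies. They give a criterion for positively homogeneous mappings, settle the case of distortion functionals, and give a sufficient condition without homogeneity. In decision theory the same property is a preference for early resolution of uncertainty (Kreps and Porteus, 1978; Grant et al., 2000). The idea of representing it by hidden actions is developed by Ergin and Sarver (2015), and Sarver (2018) represents mixture aversion by envelopes of expected utilities. Kupper and Schachermayer (2009) show that indifference to the timing of information leads to entropic measures, and Beiglböck et al. (2026) prove this with two periods. To our knowledge, the characterization by entropic separation is new.

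Section 2 fixes the definitions and Section 3 gives the counterexample. Section 4 identifies the consistent risk measures, and Section 5 treats ECRMs. The main theorem is proved in Section 6, and Section 7 concludes.

## 2 Consistency

Fix $T\ge2$. A *tree* is a finite probability space, with positive point masses, together with a filtration $\mathcal F_1\subset\dots\subset\mathcal F_T$ in which $\mathcal F_1$ is trivial. The *nodes* of stage $t$ are the atoms of $\mathcal F_t$. We work on finite spaces unless we say otherwise.

A *multi-period risk measure* $\mathbb F$ assigns a real number to each adapted cost process $Z=(Z_1,\dots,Z_T)$ on each tree. We always assume the following.

- **(A1)** If $Z_t\le Z'_t$ for all $t$, then $\mathbb F(Z)\le\mathbb F(Z')$.
- **(A2)** $\mathbb F(0)=0$, and adding a constant to any one $Z_t$ adds that constant to $\mathbb F(Z)$.
- **(A3)** $\mathbb F(Z)$ depends only on $N_1$, where $N_T=Z_T$ and $N_t=(Z_t,\operatorname{Law}(N_{t+1}|\mathcal F_t))$.

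The object $N_1$ is the nested distribution of $Z$ (Pflug and Pichler, 2012). It determines the joint law of $Z$, so (A3) is weaker than the law invariance defined in HP. By (A1) and (A2), $\mathbb F$ is Lipschitz on each tree.

For a node $v$, let $\mathbb F^v(Z)$ be the value of $\mathbb F$ on the tree conditioned on $v$. Let $\mathbb F_t(Z)$ be the random variable that equals $\mathbb F^v(Z)$ on each node $v$ of stage $t$.

A *one-period risk measure* is a monotone, translation-invariant function $\rho(X)$ of the law of a finitely valued random variable, with $\rho(0)=0$. We also write $\rho(\mu)$ when $X$ has law $\mu$, and $\rho(X|\mathcal G)$ for $\rho$ applied to the conditional law. Such a function respects first-order stochastic dominance and is 1-Lipschitz in the supremum norm.

Given one-period risk measures $\rho_2,\dots,\rho_T$, the *nested* measure $\rho_2\circ\dots\circ\rho_T$ is $\mathbb F(Z)=V_1$, where
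$$V_T=Z_1+\dots+Z_T,\qquad V_{t-1}=\rho_t(V_t|\mathcal F_{t-1}).\tag{2.1}$$
In this case $\mathbb F_t(Z)=V_t$. The *ECRM* is
$$\mathbb F(Z)=Z_1+\sum_{t=2}^T\mathbb E\big[\rho_t(Z_t|\mathcal F_{t-1})\big],\tag{2.2}$$
and in this case
$$\mathbb F_t(Z)=Z_1+\dots+Z_t+\sum_{s>t}\mathbb E\big[\rho_s(Z_s|\mathcal F_{s-1})\,\big|\,\mathcal F_t\big].\tag{2.3}$$
These conditional objectives are the ones in displays (4.5) and (5.7) of HP.

The problems we consider have the form
$$\min_x\ \mathbb F(Z(x))\quad\text{s.t.}\quad x_t\in\mathcal X_t(x_{[t-1]},\xi_{[t]}),\quad t=1,\dots,T.\tag{$\mathcal P$}$$
Here the data $\xi$ generate the filtration, $x$ is adapted, $Z_t(x)=f_t(x_t,\xi_t)$, and $x_{[t]}=(x_1,\dots,x_t)$. An *instance* is such a problem on a tree, with continuous costs and a nonempty compact set of feasible policies.

Given a feasible policy and a node $v$, the subproblem $(\mathcal P_v)$ minimizes $\mathbb F^v(Z(x))$ over the decisions at $v$ and its descendants, with the earlier decisions fixed. Its feasible set is a section of that of $(\mathcal P)$, so the minimum is attained. The following notion is due to HP.

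**Definition 2.1.** An instance has the *inherited optimality property* (IOP) if, for each node $v$, some optimal solution of $(\mathcal P)$ also solves the subproblem $(\mathcal P_v)$ determined by its own earlier decisions. The measure $\mathbb F$ is *consistent* if every instance has the IOP.

## 3 A procurement problem

Let $T=3$, and suppose that one of two equally likely scenarios is revealed at stage 2. In scenario $a$ a firm pays 2 immediately and nothing afterwards. In scenario $b$ it needs one unit of a good. It buys $x\in[0,1]$ at stage 2 at unit price 2, and the rest at stage 3 at unit price 1.

Take the ECRM with $\rho_2=\mathrm{CVaR}_{1/2}$ and any $\rho_3$. On two equally likely outcomes $\rho_2$ is the maximum, so
$$\mathbb F(Z(x))=\max\{2,2x\}+\tfrac12(1-x)=\tfrac52-\tfrac x2,\qquad \mathbb F^b(Z(x))=2x+(1-x)=1+x.$$
The unique solution of $(\mathcal P)$ is $x=1$, and the unique solution of $(\mathcal P_b)$ is $x=0$. The IOP fails, although all hypotheses of Theorem 5.1 of HP hold.

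The gap in that proof is at display (5.6), where the minimization over later decisions is moved inside the outer risk measure. The inner objective contains an expectation over sibling nodes, so it cannot be minimized node by node. In our example it equals $2+(1-x)/2$ in scenario $a$ and $2x+(1-x)/2$ in scenario $b$, and these functions have different minimizers.

**Remark 1.** The risk-neutral formulation that HP give for CVaR is not affected. If its CVaR thresholds are kept as state variables, its optimal policies remain optimal for its own subproblems. Those subproblems differ from $(\mathcal P_v)$.

## 4 Consistent risk measures

Call an instance *elementary* if its only free decision is a scalar $x\in[0,1]$ chosen at one node, and the costs at that node and its descendants are affine in $x$. The constraints $x_s=x_{s-1}$ carry the decision forward, so an elementary instance has linear costs and constraints.

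**Theorem 4.1.** *For $\mathbb F$ satisfying (A1)–(A3), the following are equivalent:*

*(a) $\mathbb F$ is consistent;*

*(b) every elementary instance has the IOP;*

*(c) $\mathbb F=\rho_2\circ\dots\circ\rho_T$ for some one-period risk measures $\rho_t$.*

**Proof:** Clearly (a) implies (b). That (c) implies (a) is Theorem 4.1 of HP. Indeed, take an optimal policy and replace its continuation at $v$ by a solution of $(\mathcal P_v)$. By (2.1) and monotonicity, the new policy is still optimal.

Assume (b). Fix a tree, a process $Z$ and a node $v$ of stage $t$, with $2\le t\le T-1$. We treat as a variable the vector $A=(s,B)$ formed by the cost $s$ at $v$ and the costs $B$ at its descendants. All other costs stay fixed. Let $g(A)$ and $h(A)$ be the resulting values of $\mathbb F^v$ and $\mathbb F$. Both functions are Lipschitz, and $g(s,B)=s+g_0(B)$ by (A2).

By Rademacher's theorem, $g$ and $h$ are differentiable at almost every $A$. Suppose that $\nabla g\cdot d>0>\nabla h\cdot d$ at such a point. For small $\varepsilon>0$, the point $A$ is the unique minimizer of $g$ on the segment $[A,A+\varepsilon d]$, and it does not minimize $h$ there. This segment is an elementary instance without the IOP. Hence $\nabla g\cdot d>0$ implies $\nabla h\cdot d\ge0$. Applying this to $\pm d+\delta(1,0)$ and letting $\delta\downarrow0$ gives
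$$\nabla g\cdot d=0\ \Longrightarrow\ \nabla h\cdot d=0.\tag{4.1}$$

The map $(r,B)\mapsto(r-g_0(B),B)$ is bi-Lipschitz and preserves Lebesgue measure. By (4.1) and the chain rule, the Lipschitz function $h(r-g_0(B),B)$ has zero gradient in $B$ almost everywhere. It is therefore independent of $B$, which gives
$$h(s,B)=h\big(s+g_0(B)-g_0(0),\,0\big).\tag{4.2}$$
By (A2), $g_0(0)$ is the value of $Z_1+\dots+Z_{t-1}$ on $v$. So $\mathbb F(Z)$ is unchanged if we set the costs below $v$ to zero and the cost at $v$ to $\mathbb F^v(Z)-(Z_1+\dots+Z_{t-1})$.

Define $\rho_t(X)$ as the value of $\mathbb F$ when $\mathcal F_{t-1}$ is trivial, $Z_t=X$, and all other costs vanish. By (A1)–(A3) this is a one-period risk measure. If $Z$ vanishes after stage $t+1$, then
$$\mathbb F_t(Z)=Z_1+\dots+Z_t+\rho_{t+1}(Z_{t+1}|\mathcal F_t).$$
Using (4.2) at each node of stage $t$ in turn, we obtain
$$\mathbb F(Z_1,\dots,Z_{t+1},0,\dots,0)=\mathbb F\big(Z_1,\dots,Z_{t-1},\,Z_t+\rho_{t+1}(Z_{t+1}|\mathcal F_t),\,0,\dots,0\big).$$
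Apply this for $t=T-1,\dots,2$. Since $\mathbb F(Z_1,Z_2,0,\dots,0)=Z_1+\rho_2(Z_2)$, we get (c). □

## 5 Expected conditional risk measures

### 5.1 A sharp bound for arbitrary distributions

In part (a) of the next theorem the filtered probability space is arbitrary. A feasible policy satisfies the constraints almost surely and has bounded costs. Each $\rho_t(\cdot|\mathcal F_{t-1})$ in (2.2) and (2.3) may be any monotone map from $L^\infty(\mathcal F_t)$ to $L^\infty(\mathcal F_{t-1})$ that commutes with the addition of bounded $\mathcal F_{t-1}$-measurable variables.

Let $0\le\nu_t\le1\le\kappa_t\le\infty$ satisfy
$$\nu_t\,\mathbb E[Y-X]\le\mathbb E\big[\rho_t(Y|\mathcal F_{t-1})-\rho_t(X|\mathcal F_{t-1})\big]\le\kappa_t\,\mathbb E[Y-X]\quad\text{whenever }X\le Y,\tag{5.1}$$
where $\infty\cdot0=0$. The values $\nu_t=0$ and $\kappa_t=\infty$ always qualify.

For a one-period risk measure $\rho$, let $\nu(\rho)$ and $\kappa(\rho)$ be the infimum and supremum of $(\rho(Y)-\rho(X))/\mathbb E[Y-X]$ over all $X\le Y$ with $X\ne Y$. By conditioning, these constants satisfy (5.1) on every tree.

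**Theorem 5.1.** *Let $\mathbb F$ be an ECRM.*

*(a) In the general setting above, let $x^*$ be any optimal solution of $(\mathcal P)$, and let $x$ be a feasible policy that agrees with $x^*$ before stage $t\ge2$. Put $\Delta=Z_t(x)-Z_t(x^*)$. Then, almost surely,*
$$\mathbb F_t(Z(x^*))-\mathbb F_t(Z(x))\le(\kappa_t-1)\Delta_++(1-\nu_t)\Delta_-.\tag{5.2}$$

*(b) Suppose that the components are one-period risk measures and $2\le t\le T-1$. For each $k<\kappa(\rho_t)$ there are an elementary instance with a unique optimal solution, a policy $x$ as in (a), and a node at which $\Delta>0$ and the left side of (5.2) equals $(k-1)\Delta$. For each $k>\nu(\rho_t)$ the same holds with $\Delta<0$.*

Thus neither coefficient in (5.2) can be lowered when $\nu_t=\nu(\rho_t)$ and $\kappa_t=\kappa(\rho_t)$.

**Proof:** (a) The conditional maps are local. Indeed, if $X=Y$ on $A\in\mathcal F_{s-1}$, then $|X-Y|\le C1_{A^c}$ for some constant $C$. Monotonicity and translation invariance give $\rho_s(X|\mathcal F_{s-1})=\rho_s(Y|\mathcal F_{s-1})$ on $A$.

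Let $W$ and $W^*$ be the sums over $s>t$ in (2.3) for $x$ and $x^*$, and write $Z^*_t=Z_t(x^*)$. For $A\in\mathcal F_t$, the policy that follows $x$ on $A$ and $x^*$ elsewhere is feasible. Optimality of $x^*$ and locality give
$$0\le\mathbb E\big[\rho_t(Z_t^*+\Delta1_A|\mathcal F_{t-1})-\rho_t(Z_t^*|\mathcal F_{t-1})\big]+\mathbb E[(W-W^*)1_A].$$
By (5.1), the first expectation is at most $\kappa_t\mathbb E[\Delta1_A]$ if $A\subset\{\Delta>0\}$. It is at most $\nu_t\mathbb E[\Delta1_A]$ if $A\subset\{\Delta\le0\}$. Since $A$ is arbitrary and $\Delta,W,W^*$ are $\mathcal F_t$-measurable,
$$W^*-W\le\kappa_t\Delta_+-\nu_t\Delta_-\quad\text{almost surely}.$$
The left side of (5.2) equals $W^*-W-\Delta$, so (5.2) follows.

(b) On a space with point masses $p_1,\dots,p_n$, the measure $\rho_t$ is a Lipschitz function on $\mathbb R^n$. If $\partial_i\rho_t\le kp_i$ held for all $i$, at all points of differentiability, on all such spaces, integration would give $\kappa(\rho_t)\le k$. So for $k<\kappa(\rho_t)$ there are a space, a point of differentiability $X$ and an atom $i$ with $\partial_i\rho_t(X)>kp_i$. For $k>\nu(\rho_t)$ we likewise find $\partial_i\rho_t(X)<kp_i$. Take $\delta>0$ in the first case and $\delta<0$ in the second.

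Let the tree branch only at stage $t$, according to $p$. At node $i$ choose $x\in[0,1]$. Set
$$Z_t=X+\delta x1_{\{i\}},\qquad Z_{t+1}=-k\delta x1_{\{i\}},$$
and let all other costs vanish. Then
$$\mathbb F(Z(x))=\rho_t(X)+\delta x\big(\partial_i\rho_t(X)-kp_i\big)+o(|\delta|x).$$
For small $|\delta|$ the unique optimal solution is $x^*=0$. For $x=1$ we have $\Delta=\delta$ at node $i$, and there the left side of (5.2) is $(k-1)\delta$. □

**Corollary 5.2.** *An ECRM built from one-period risk measures is consistent if and only if $\rho_t=\mathbb E$ for $2\le t\le T-1$. The last component $\rho_T$ is arbitrary.*

**Proof:** Under this condition the ECRM equals $\mathbb E\circ\dots\circ\mathbb E\circ\rho_T$, and Theorem 4.1 applies. Conversely, Theorem 5.1(b) shows that consistency forces $\kappa(\rho_t)=\nu(\rho_t)=1$ for $2\le t\le T-1$. Comparing $Y$ with the constant $\min Y$ then gives $\rho_t(Y)=\mathbb EY$. □

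Part (a) also gives positive results without finite support. Every optimal solution stays optimal at stage $t$ if $\rho_t$ is the conditional expectation. The same holds for any $\rho_t$ if the stage-$t$ cost is determined by $x_{[t-1]}$ and $\xi_{[t]}$, since then $\Delta=0$.

For $\rho_t=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$ with $\lambda\in[0,1]$ and $\alpha\in(0,1)$, the constants are $\nu_t=1-\lambda$ and $\kappa_t=1-\lambda+\lambda/(1-\alpha)$. The bound (5.2) becomes $\frac{\lambda\alpha}{1-\alpha}\Delta_++\lambda\Delta_-$.

### 5.2 The cost of solving the problem again

A *rolling-horizon policy* solves $(\mathcal P_v)$ at each node it reaches and implements only the current decision. For an ECRM such a policy need not be optimal, but the usual supermartingale argument shows that its losses do not compound over time.

**Proposition 5.3.** *Let $T\ge3$, and let $\mathbb F$ be an ECRM built from one-period risk measures $\rho_t\ge\mathbb E$. Consider an instance with optimal value $z^*$, and let $Z^R$ be the cost process of a rolling-horizon policy. Then $\mathbb E[\sum_tZ^R_t]\le z^*$. If the costs are nonnegative and $\kappa=\max_{2\le t\le T-1}\kappa(\rho_t)$ is finite, then*
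$$\mathbb F(Z^R)\le\kappa z^*.$$
*For coherent components the factor $\kappa$ is best possible.*

**Proof:** By (2.3) and $\rho_{t+1}\ge\mathbb E$, every process satisfies $\mathbb E[\mathbb F_{t+1}(Z)|\mathcal F_t]\le\mathbb F_t(Z)$. Let $U_t$ be the optimal value of the subproblem met at stage $t$. The plan made at stage $t$ is still feasible at stage $t+1$, so $U$ is a supermartingale. It has $U_1=z^*$ and $U_T=\sum_tZ_t^R$, which proves the first claim.

Solving again at stage $T$ can only lower $Z_T$, so $\mathbb F_{T-1}(Z^R)\le U_{T-1}$. Hence
$$\mathbb E\big[Z_1^R+\dots+Z^R_{T-1}+\rho_T(Z_T^R|\mathcal F_{T-1})\big]\le z^*.$$
The second claim follows, because $\rho_t(X)\le\kappa\mathbb EX$ for $X\ge0$ and $2\le t\le T-1$.

For coherent $\rho_t$, subadditivity gives $\kappa(\rho_t)=\sup\rho_t(X)/\mathbb EX$ over nonzero $X\ge0$. Reveal such an $X$ at stage $t$ and choose $x\in[0,1]$ at each node of that stage. Let the only costs be $Z_t=(1-\delta)xX$ and $Z_{t+1}=(1-x)X$, with $0<\delta<1$. Then $z^*\le\mathbb EX$, whereas $\mathbb F(Z^R)=(1-\delta)\rho_t(X)$. □

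## 6 Consistent measures with a risk-neutral formulation

### 6.1 The characterization

By Corollary 5.2, a consistent ECRM can be risk-averse only in the last stage. We now determine all the measures that have the two properties for which ECRMs were designed.

**Definition 6.1.** The measure $\mathbb F$ has a *risk-neutral formulation* if there are sets $\mathcal Y_1,\dots,\mathcal Y_T$ and a function $c:\mathbb R^T\times\prod_t\mathcal Y_t\to(-\infty,\infty]$ such that, on every tree and for every $Z$,
$$\mathbb F(Z)=\inf\big\{\mathbb E[c(Z,y)]:\ y_t\text{ is }\mathcal F_t\text{-measurable with values in }\mathcal Y_t\big\}.\tag{6.1}$$

With such a formulation, $(\mathcal P)$ is a risk-neutral MSSP in $(x,y)$. Infinite values of $c$ encode constraints, and the auxiliary variables may have any dimension. Polyhedral risk measures and the CVaR formulation of HP are special cases. The function $c$ may not depend on the distribution, and the expectation is taken under the original probabilities. The definition therefore excludes problem-dependent changes of measure such as that of Liu and Shapiro (2020).

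Let $H_\gamma(X)=\gamma^{-1}\log\mathbb Ee^{\gamma X}$ for $0<\gamma<\infty$, and let $H_0=\mathbb E$ and $H_\infty=\max$. For fixed $X$, the value $H_\gamma(X)$ is continuous in $\gamma\in[0,\infty]$, and strictly increasing unless $X$ is constant. We consider two conditions on a one-period risk measure, each required for all $X$ and all $\sigma$-algebras $\mathcal G$ on all finite spaces:
$$H_\gamma\big(\rho(X|\mathcal G)\big)\le\rho(X),\tag{$L_\gamma$}$$
$$\rho(X)\le\rho\big(H_\gamma(X|\mathcal G)\big).\tag{$U_\gamma$}$$

**Theorem 6.2.** *For $\mathbb F$ satisfying (A1)–(A3), the following are equivalent:*

*(a) $\mathbb F$ is consistent and has a risk-neutral formulation;*

*(b) $\mathbb F=\rho_2\circ\dots\circ\rho_T$, and there are $0=\gamma_1\le\gamma_2\le\dots\le\gamma_T=\infty$ such that each $\rho_t$ satisfies $(L_{\gamma_{t-1}})$ and $(U_{\gamma_t})$.*

We first record some simple facts. Put $\varphi_\gamma(x)=e^{\gamma x}$ for $0<\gamma<\infty$, and $\varphi_0(x)=x$. For finite $\gamma$, condition $(L_\gamma)$ says that $\mu\mapsto\varphi_\gamma(\rho(\mu))$ is concave under mixtures of laws. Condition $(U_\infty)$ always holds. Both conditions are preserved under limits in $\gamma$. Taking $\mathcal G$ discrete in the first and trivial in the second, we see that
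$$(L_\gamma)\ \Rightarrow\ \rho\ge H_\gamma,\qquad(U_\gamma)\ \Rightarrow\ \rho\le H_\gamma.\tag{6.2}$$

### 6.2 Necessity

The key step is a dichotomy for two consecutive stages. Its proof uses a stopped random walk, in the spirit of the Skorokhod embedding argument of Kupper and Schachermayer (2009).

**Lemma 6.3.** *Let $\sigma$ and $\tau$ be one-period risk measures. Suppose that $\tau$ satisfies $(L_0)$ and that*
$$\sigma\big(\tau(X|\mathcal G')\big)\le\sigma\big(\tau(X|\mathcal G)\big)\quad\text{for all }X\text{ and all }\mathcal G\subset\mathcal G'.\tag{6.3}$$
*Then, for each $\gamma\in(0,\infty)$, $\tau$ satisfies $(L_\gamma)$ or $\sigma$ satisfies $(U_\gamma)$.*

**Proof:** Call a finitely valued variable $D$ *harmless* if
$$\sigma\big((1-p)\mu+p\operatorname{Law}(s+D)\big)\le\sigma\big((1-p)\mu+p\,\delta_s\big)$$
for all finitely supported laws $\mu$, all $p\in[0,1]$ and all $s\in\mathbb R$. The constant $0$ is harmless, and we have the following rules.

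- (i) If part of the mass of a harmless variable at a point $r$ is replaced by $r+D$, with $D$ harmless, the result is harmless. In particular, finite mixtures of harmless laws are harmless.
- (ii) A variable stochastically smaller than a harmless one is harmless.
- (iii) If $D-\varepsilon$ is harmless for all small $\varepsilon>0$, then so is $D$.

Rule (i) follows by applying the definition twice, (ii) by monotonicity, and (iii) by Lipschitz continuity. Suppose now that $\tau$ violates $(L_\gamma)$. We prove that $\sigma$ satisfies $(U_\gamma)$.

*Step 1: for each $\varepsilon>0$ there is a harmless $D$ with $|D|\le\varepsilon$ and $\mathbb Ee^{\gamma D}>1$.*

Consider a mixture $\bar\mu=q\mu'+(1-q)\mu''$. Let $D$ equal $\tau(\mu')-\tau(\bar\mu)$ with probability $q$, and $\tau(\mu'')-\tau(\bar\mu)$ otherwise. We claim that $D$ is harmless.

Given $\mu$, $p$ and $s$, take an event $A$ of probability $p$. On $A$, let $X$ have the conditional law $\bar\mu$ shifted by $s-\tau(\bar\mu)$. Off $A$, let it have the conditional law $\mu$. Let $\mathcal G$ have $A$ as an atom and reveal $X$ off $A$. Let $\mathcal G'$ also reveal which component of $\bar\mu$ was drawn. Then (6.3) is the required inequality.

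Since $(L_\gamma)$ fails, there are laws $\mu_0,\mu_1$ for which $e^{\gamma h}$ is not concave on $[0,1]$, where
$$h(\theta)=\tau\big((1-\theta)\mu_0+\theta\mu_1\big).$$
By $(L_0)$, the bounded function $h$ is concave. So it is continuous on $(0,1)$, with $h(0)\le h(0+)$ and $h(1)\le h(1-)$. It follows that $e^{\gamma h}$ is not concave on $(0,1)$ either.

A locally concave function on an interval is concave. Hence there is $\theta_0\in(0,1)$ such that $e^{\gamma h}$ is concave on no neighborhood of $\theta_0$. Choose a neighborhood on which $h$ oscillates by at most $\varepsilon$. A violation of the concavity inequality there gives a mixture whose variable $D$ has the stated properties.

*Step 2: if $Y$ takes two values $-a<0<b$ and $\mathbb Ee^{\gamma Y}<1$, then $Y$ is harmless.*

Let $\pi=P(Y=b)$. Choose $\varepsilon\in(0,a)$ with $e^{\gamma\varepsilon}\mathbb Ee^{\gamma Y}<1$, and take $D$ from Step 1. Let $S_n$ be the random walk started at $0$ with independent steps distributed as $D$. Let $N$ be its exit time from $(-a+\varepsilon,b)$.

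Since $P(D>0)>0$, the time $N$ is almost surely finite. The stopped walk stays in $[-a,b+\varepsilon]$, and $e^{\gamma S_{n\wedge N}}$ is a bounded submartingale. With $\pi'=P(S_N\ge b)$ we obtain
$$1\le\mathbb Ee^{\gamma S_N}\le e^{\gamma\varepsilon}\big((1-\pi')e^{-\gamma a}+\pi'e^{\gamma b}\big).$$
The choice of $\varepsilon$ forces $\pi'>\pi$. So $P(S_{n\wedge N}\ge b)\ge\pi$ for some finite $n$. As $S_{n\wedge N}\ge-a$, this variable stochastically dominates $Y$. It is harmless by finitely many applications of (i), so $Y$ is harmless by (ii).

*Step 3: every finitely valued $Y$ with $\mathbb Ee^{\gamma Y}=1$ is harmless.*

The laws on a given finite set that satisfy this equation form the intersection of a simplex with a hyperplane. Each extreme point is either $\delta_0$ or has exactly two atoms, one negative and one positive. The latter are harmless by Step 2 and (iii). The claim follows from (i).

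Finally, on each atom of $\mathcal G$, the conditional law of $X-H_\gamma(X|\mathcal G)$ satisfies the equation of Step 3. The law of $X$ is thus obtained from that of $H_\gamma(X|\mathcal G)$ by finitely many replacements, none of which increases $\sigma$. This is $(U_\gamma)$. □

**Proof that (a) implies (b) in Theorem 6.2:** By Theorem 4.1, $\mathbb F=\rho_2\circ\dots\circ\rho_T$. We draw two consequences from (6.1).

First, each $\rho_t$ satisfies $(L_0)$. Take a tree that branches only at stage $t$, with the single cost $Z_t=X$. An adapted $y$ remains adapted when the space is conditioned on an atom $G$ of $\mathcal G$. Hence
$$\mathbb E[c(Z,y)]=\sum_GP(G)\,\mathbb E[c(Z,y)|G]\ge\sum_GP(G)\,\rho_t(X|G).$$
Taking the infimum over $y$ gives $(L_0)$.

Second, (6.3) holds for $\sigma=\rho_t$ and $\tau=\rho_{t+1}$, where $2\le t\le T-1$. Take the single cost $Z_{t+1}=X$. Let the filtration be trivial before stage $t$, equal to $\mathcal G$ at stage $t$, and discrete afterwards. Then $\mathbb F(Z)=\rho_t(\rho_{t+1}(X|\mathcal G))$. Refining $\mathcal G$ enlarges the feasible set in (6.1), so it cannot increase this value.

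Set $\gamma_1=0$ and $\gamma_T=\infty$. For $2\le t\le T-1$, put
$$\gamma_t=\sup\{\gamma\in[0,\infty]:\ \rho_{t+1}\text{ satisfies }(L_\gamma)\}.$$
By passage to the limit, $\rho_{t+1}$ satisfies $(L_{\gamma_t})$. If $\gamma_t<\infty$, Lemma 6.3 shows that $\rho_t$ satisfies $(U_\gamma)$ for every finite $\gamma>\gamma_t$, and hence $(U_{\gamma_t})$. If $\gamma_t=\infty$, that condition is automatic. Lastly, (6.2) gives $H_{\gamma_{t-1}}\le\rho_t\le H_{\gamma_t}$, so $\gamma_{t-1}\le\gamma_t$. □

### 6.3 Sufficiency

For $\gamma<\infty$, let $\mathcal A_\gamma$ consist of the functions $a+b\varphi_\gamma$ with $a\in\mathbb R$ and $b\ge0$. Let $\mathcal A_\infty$ consist of the functions that equal a real constant on some half-line $(-\infty,r]$ and $+\infty$ elsewhere. All these functions are nondecreasing and left-continuous.

For a finite nonempty set $K$ of functions, let $u_K$ be their pointwise minimum. We say that $K$ *covers $g$ for $\rho$* if
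$$\mathbb E[u_K(X)]\ge g(\rho(X))\quad\text{for all finitely valued }X.\tag{6.4}$$

**Lemma 6.4.** *Let $\rho$ satisfy $(L_\gamma)$ and $(U_{\gamma'})$, where $0\le\gamma\le\gamma'\le\infty$. For each $g\in\mathcal A_\gamma$ and each finitely valued $X_0$, some finite $K\subset\mathcal A_{\gamma'}$ covers $g$ for $\rho$, with equality in (6.4) at $X_0$.*

**Proof:** If $\gamma=\infty$, then $\rho=\max$ by (6.2), and $K=\{g\}$ works. Let $\gamma<\infty$. The function $\Phi=g\circ\rho$ is finite, monotone and concave under mixtures. Let $X_0$ take the values $x_1,\dots,x_n$ with positive probabilities $m^0_1,\dots,m_n^0$.

*Case $\gamma'=\infty$.* The concave function $m\mapsto\Phi(\sum_im_i\delta_{x_i})$ on the simplex has a supergradient at the relative interior point $m^0$. Since $\sum_im_i=1$, we obtain $a\in\mathbb R^n$ with
$$\Phi\Big(\sum_im_i\delta_{x_i}\Big)\le a\cdot m,$$
and equality holds at $m^0$. Let the $i$th member of $K$ equal $a_i$ on $(-\infty,x_i]$ and $+\infty$ elsewhere.

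Suppose that $\mathbb Eu_K(X)<\infty$. Let $I$ be a random index attaining $u_K(X)$, and let $m$ be its law. Then $X\le x_I$, so $\mathbb Eu_K(X)=a\cdot m\ge\Phi(x_I)\ge\Phi(X)$. Also $u_K(x_i)\le a_i$, which gives equality at $X_0$.

*Case $\gamma'<\infty$.* Write $\varphi=\varphi_{\gamma'}$. Let $C$ be the set of pairs $(m,w)$ with $m$ in the simplex and $w_i=m_i\varphi(z_i)$ for some $z\in\mathbb R^n$. On $C$ define
$$\Psi(m,w)=\Phi\Big(\sum_im_i\delta_{z_i}\Big).$$
This is well defined, because $z_i$ is determined whenever $m_i>0$.

Given $X$ and a random index $I\in\{1,\dots,n\}$, set $m_i=P(I=i)$ and $w_i=\mathbb E[\varphi(X)1_{\{I=i\}}]$. This pair lies in $C$, and $(U_{\gamma'})$ gives
$$\Phi(X)\le\Phi\big(H_{\gamma'}(X|I)\big)=\Psi(m,w).\tag{6.5}$$
Every point of $C$ arises in this way with $X=z_I$, and then (6.5) is an equality. Mixing the joint laws of two such pairs $(X,I)$ averages the corresponding points of $C$. So $C$ is convex, and $\Psi$ is concave by (6.5) and the concavity of $\Phi$.

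Put $w^0_i=m_i^0\varphi(x_i)$. The range of $\varphi$ is open, so $(m^0,w^0)$ lies in the relative interior of $C$. Hence there are $a,b\in\mathbb R^n$ with
$$\Psi(m,w)\le a\cdot m+b\cdot w\quad\text{on }C,$$
and equality holds at $(m^0,w^0)$. Since $\Psi$ is nondecreasing in $w$, we have $b\ge0$.

Take $K=\{a_i+b_i\varphi:\ 1\le i\le n\}$. For any $X$, let $I$ attain $u_K(X)$. Then (6.5) gives
$$\mathbb Eu_K(X)=a\cdot m+b\cdot w\ge\Psi(m,w)\ge\Phi(X).$$
Moreover $\mathbb Eu_K(X_0)\le a\cdot m^0+b\cdot w^0=\Phi(X_0)$. □

**Proof that (b) implies (a) in Theorem 6.2:** Consistency follows from Theorem 4.1. For the formulation, let $y_t=(g_t,K_t)$ for $t<T$ and $y_T=g_T$. Here $g_t\in\mathcal A_{\gamma_t}$, and $K_t$ is a finite nonempty subset of $\mathcal A_{\gamma_{t+1}}$.

Call $y$ *admissible* if $g_1$ is the identity and, for each $t<T$, the set $K_t$ covers $g_t$ for $\rho_{t+1}$ and contains $g_{t+1}$. Define
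$$c(z,y)=\begin{cases}g_T(z_1+\dots+z_T)&\text{if }y\text{ is admissible},\\+\infty&\text{otherwise.}\end{cases}\tag{6.6}$$
This function does not depend on the tree. With $V$ as in (2.1), every adapted admissible $y$ satisfies
$$\mathbb E[g_{t+1}(V_{t+1})|\mathcal F_t]\ge\mathbb E[u_{K_t}(V_{t+1})|\mathcal F_t]\ge g_t(V_t).\tag{6.7}$$
Hence $\mathbb E[c(Z,y)]\ge g_1(V_1)=\mathbb F(Z)$.

To attain this bound, proceed forward in time. At each node of stage $t$, take $K_t$ from Lemma 6.4, applied to $g_t$ and the conditional law of $V_{t+1}$. At each child, let $g_{t+1}$ be a member of $K_t$ that attains $u_{K_t}(V_{t+1})$. Both inequalities in (6.7) are then equalities. □

The same formulation works without finite support. Each $\rho_t$ in Theorem 6.2(b) extends to bounded variables by uniform approximation. On a simplex of laws with a fixed finite support it is concave, hence continuous on the relative interior of each face, and so Borel. Therefore (2.1), with regular conditional laws, defines $\mathbb F(Z)$ for bounded adapted costs on any filtered probability space with trivial $\mathcal F_1$.

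**Proposition 6.5.** *Under condition (b) of Theorem 6.2, identity (6.1) holds with the function (6.6) on every such space and for all bounded adapted $Z$. The infimum is taken over finitely valued adapted $y$.*

**Proof:** Inequality (6.4) extends to bounded $X$ by approximation from below, because $u_K$ is nondecreasing and $g$ is left-continuous. So (6.7) again gives $\mathbb E[c(Z,y)]\ge V_1$.

For the reverse inequality fix $\delta>0$. Define $\bar V_t$ by (2.1), rounding up to a multiple of $\delta$ at every step. Each $\bar V_t$ is finitely valued, $\bar V_T\ge V_T$, and $\bar V_1\le V_1+T\delta$. It suffices to construct a finitely valued, adapted, admissible $y$ with
$$\mathbb E[g_{t+1}(\bar V_{t+1})]\le\mathbb E[g_t(\bar V_t)]+\delta\quad\text{for }t<T,\tag{6.8}$$
since then $\mathbb E[c(Z,y)]\le V_1+2T\delta$.

Suppose that $g_t$ has been constructed. If $\gamma_t=\infty$, take $K_t=\{g_t\}$ and $g_{t+1}=g_t$. Otherwise fix one of the finitely many values $g$ of $g_t$, and let $\Lambda$ be the simplex of laws on the range of $\bar V_{t+1}$.

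On the relative interior of each face of $\Lambda$, the function $g\circ\rho_{t+1}$ is continuous. A cover that is exact at one point is therefore accurate to within $1/k$ on a relative neighborhood of that point. For each face and each $k$, countably many such neighborhoods suffice. This gives covers $K^1,K^2,\dots$ of $g$ such that
$$\min_{j\le J}\int u_{K^j}\,d\mu\ \downarrow\ g(\rho_{t+1}(\mu))\quad\text{as }J\to\infty,\text{ for every }\mu\in\Lambda.$$
We take $K^1$ to be exact at the point mass on the largest value of the range, so these minima are uniformly bounded.

Let $K_t$ be the best of $K^1,\dots,K^J$ for the conditional law of $\bar V_{t+1}$, and let $g_{t+1}\in K_t$ attain $u_{K_t}(\bar V_{t+1})$. By dominated convergence, (6.8) holds for large $J$. □

### 6.4 Consequences and an explicit formulation

By (6.2), a measure with both properties satisfies
$$\mathbb E\le\rho_2\le H_{\gamma_2}\le\rho_3\le H_{\gamma_3}\le\dots\le\rho_T.$$
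Risk aversion therefore cannot decrease over time, and a one-period measure used in two different stages must be some $H_\gamma$. Positive homogeneity restricts the choice much further; compare the result of Kovacevic and Pflug (2014) for distortion functionals.

**Corollary 6.6.** *Let $\mathbb F$ satisfy (A1)–(A3) and be positively homogeneous. Then $\mathbb F$ is consistent and has a risk-neutral formulation if and only if, for some $k\in\{2,\dots,T\}$,*
$$\mathbb F=\mathbb E\circ\dots\circ\mathbb E\circ\rho_k\circ\max\circ\dots\circ\max,$$
*where $\rho_k$ is concave under mixtures of laws.*

**Proof:** Assume Theorem 6.2(b). Each $\rho_t$ inherits homogeneity from $\mathbb F$. Let $k$ be the first index with $\gamma_k>0$. For $t<k$, (6.2) gives $\rho_t=\mathbb E$. For $t>k$ and $a>0$,
$$\rho_t(X)=\rho_t(aX)/a\ge H_{a\gamma_k}(X).$$
Letting $a\to\infty$ gives $\rho_t=\max$. Finally, $\rho_k$ satisfies $(L_0)$. For the converse, take $\gamma_t=0$ for $t<k$ and $\gamma_t=\infty$ for $t\ge k$. □

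CVaR is concave under mixtures, since it is a minimum of expectations (Rockafellar and Uryasev, 2002). With the convention $\mathrm{CVaR}_1=\max$, a nested CVaR thus has a risk-neutral formulation exactly when its levels have the form $(0,\dots,0,\alpha,1,\dots,1)$.

Without homogeneity the class is much larger. For example, let $T=3$, $0<\gamma<\infty$ and $0<\alpha<1$, and put
$$\rho_2(X)=\inf_\eta\Big\{\eta+\frac{\mathbb E\log\big(\alpha+(1-\alpha)e^{\gamma(X-\eta)}\big)}{(1-\alpha)\gamma}\Big\},\qquad\rho_3(X)=\frac1\gamma\log\mathrm{CVaR}_\alpha(e^{\gamma X}).$$
The measure $\rho_2$ is a smoothed CVaR. It satisfies $(L_0)$ as an infimum of expectations, and $(U_\gamma)$ by Jensen's inequality. The measure $\rho_3$ satisfies $(L_\gamma)$. So $\rho_2\circ\rho_3$ has both properties.

The function (6.6) proves existence and is not meant for computation. For nested entropic measures we can give a small convex formulation. The ordering of the parameters below is the Kreps–Porteus condition for this family. The case of equal parameters is studied by Dowson et al. (2020).

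**Proposition 6.7.** *Let $0<\beta_2\le\dots\le\beta_T<\infty$ and $\mathbb F=H_{\beta_2}\circ\dots\circ H_{\beta_T}$. For bounded adapted costs with any distribution,*
$$\mathbb F(Z)=\min_\eta\ \mathbb E\Big[Z_1+\eta_1-\frac1{\beta_2}+\sum_{t=2}^{T-1}\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big)e^{s_t+\beta_t\eta_t}+\frac{e^{s_T}}{\beta_T}\Big],\tag{6.9}$$
*where $\eta$ ranges over bounded adapted scalar processes and*
$$s_2=\beta_2(Z_2-\eta_1),\qquad s_{t+1}=s_t+(\beta_t-\beta_{t+1})\eta_t+\beta_{t+1}Z_{t+1}\quad(2\le t<T).$$

**Proof:** Put $Q_t=V_t-(Z_1+\dots+Z_t)$. We claim that the optimal conditional cost from stage $t\ge2$ onward is $e^{s_t+\beta_tQ_t}/\beta_t$. This holds at $t=T$. Assume it at $t+1$, and let $\theta=\beta_t/\beta_{t+1}\in(0,1]$. The decision $\eta_t=\eta$ then costs
$$\frac{e^{s_t}}{\beta_t}\Big[(1-\theta)e^{\beta_t\eta}+\theta e^{\beta_t\eta+\beta_{t+1}(Q_t-\eta)}\Big]\ge\frac{e^{s_t+\beta_tQ_t}}{\beta_t},$$
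by convexity of the exponential. Equality holds at $\eta=Q_t$, which proves the claim. At the first stage we minimize $Z_1+\eta+(e^{\beta_2(Q_1-\eta)}-1)/\beta_2$, and the minimum is $Z_1+Q_1=\mathbb F(Z)$. □

The integrand in (6.9) is jointly convex in $(Z,\eta)$ and nondecreasing in $Z$. A convex MSSP under this measure is therefore a convex risk-neutral MSSP with one additional scalar decision and one additional scalar state per stage. The measure is consistent and is risk-averse in every stage.

## 7 Conclusions

An ECRM built from law-invariant components is consistent only when it is risk-neutral in every stage but the last. Theorem 5.1 measures how far inherited optimality can fail, for bounded costs and without finite support. Proposition 5.3 limits the resulting loss for rolling-horizon policies on trees.

Consistency and a risk-neutral formulation can nevertheless be combined, and under (A1)–(A3) Theorem 6.2 describes every way of doing so. With positive homogeneity only one stage can be chosen freely. Without it every stage can be risk-averse, provided that consecutive stages are separated by entropic risk measures. We have not determined which members of this class have convex formulations of fixed dimension, as the family in Proposition 6.7 does.
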